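\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\var}{var}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bs}{\bbeta^{*}}
\newcommand{\ba}{\bbeta^{*}_{\alpha}}
\newcommand{\bo}{\bbeta^{*}_{\alpha_0}}
\newcommand{\bh}{\widehat{\bbeta}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}[1]{\lVert#1\rVert_1}
\newcommand{\two}[1]{\lVert#1\rVert_2}

\title{An Elementary Proof of the Error Rate of\\ Robust High-Dimensional Mean Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

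\begin{document}
\maketitle

\begin{abstract}
Heavy-tailed noise degrades penalized least squares. Fan, Li and Wang showed that the
$L_1$-penalized Huber estimator, or RA-Lasso, attains the light-tail rate over $L_q$-balls when the
noise has only two moments. Their proof uses concentration of empirical processes, symmetrization,
contraction, peeling and the general theory of decomposable penalties. We prove their theorem with
none of these tools. The curvature of the Huber loss is bounded below by a squared sine. Since this
function is bounded, Markov's inequality controls its sample mean on a lattice. Since it is smooth,
random rounding extends the control to all vectors. H\"older's inequality then gives the rate for
every $q\in[0,1]$. The proof is self-contained and also covers heteroscedastic errors.
\end{abstract}

\section{Introduction}

Regression data with many more covariates than observations often have skewed and heavy-tailed
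noise. Least squares then gives poor confidence bounds, while median regression estimates a
different parameter. \citet{FLW14,FLW17} addressed both difficulties by combining an $L_1$ penalty
with the loss of \citet{Hub64} and letting its threshold $1/\alpha$ grow, as \citet{Cat12} had done
for a single mean. Their main result \citep[Theorem 3]{FLW14} assumes $k\ge2$ moments of the noise,
sub-Gaussian covariates and an $L_q$ sparsity radius $R_q$. It bounds the $L_2$ error by
\[
O(\alpha^{k-1})+O\big(\sqrt{R_q}\,[(\log p)/n]^{1/2-q/4}\big)
\]
with probability at least $1-2p^{-c_0}-c_1\exp(-c_2n)$. The second term is the minimax rate for
Gaussian noise \citep{RWY11}.

The hard step is a uniform lower bound on the curvature of the empirical loss. The original proof
truncates the loss and applies Massart's concentration inequality, symmetrization, the
Ledoux--Talagrand contraction theorem and peeling. It then invokes the cone lemma and the main
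theorem of \citet{NRWY12}. Peeling can be replaced by a convexity argument \citep{vdG07}, and
localized analyses of Huber regression under exact sparsity were given by \citet{SZF20},
\citet{PSZ21} and \citet{Sas23}. General theories covering the Huber loss are due to \citet{Men18},
\citet{ACL19} and \citet{CLL20}. These treatments still obtain uniformity from the inequalities of
empirical process theory. \citet{Loh21} instead uses nets of sparse vectors, for an exactly sparse
model and an estimator that down-weights the covariates.

How much of this machinery does the theorem need? We show that Markov's inequality, Taylor's
formula and H\"older's inequality are enough. The first observation is that the curvature in a
direction $\bu$ is bounded below by a weighted average of $\sin^2(\bx_i^T\bu)$, and that such an
average can be controlled by rounding $\bu$ to a lattice. The second is that the resulting lower
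bound on the loss holds on all of $\mathbb{R}^p$. The estimator can be substituted into it
directly, without first being placed in a cone or a ball.

The rounding device is borrowed. A weighted union bound over a lattice, followed by unbiased
rounding and a second-order expansion, appears in \citet{CB14}, who build on \citet{BHLL08}. There
it gives penalized likelihood risk bounds of order $\one{\bs}\sqrt{(\log p)/n}$. It is a relative of
Maurey's empirical method \citep{Pis81}, which \citet{Oli16} and \citet{LM17} used for restricted
eigenvalues of quadratic forms; \citet{Liv21} uses rounding for singular values. Our contribution
is to apply it to the \emph{direction} of the error, through a bounded smooth minorant of the Huber
curvature. The length of the error then factors out, which produces the fast rate.

Section~\ref{sec:main} states the results and compares the argument with earlier ones.
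Section~\ref{sec:proofs} contains the proofs.

\section{RA-Lasso estimator}\label{sec:main}

Let $(\bx_i,y_i)$, $i=1,\dots,n$, be independent copies of $(\bx,y)$, where $\bx\in\mathbb{R}^p$,
\[
y=\bx^T\bs+\epsilon,\qquad \E(\epsilon\mid\bx)=0,
\]
and $2\le p\le\exp(n)$. The following conditions are in force throughout.
\begin{itemize}
\item[(C1)] $\E\{\E(|\epsilon|^k\mid\bx)^2\}\le M_k^2<\infty$ for some $k\ge2$.
\item[(C2)] $\lambda_{\min}(\E\bx\bx^T)\ge\kappa_l>0$.
\item[(C3)] $\E\exp(\bx^T\bnu)\le\exp(\kappa_0^2\two{\bnu}^2/2)$ for all $\bnu\in\mathbb{R}^p$.
\end{itemize}
\citet{FLW14} take $\epsilon$ independent of $\bx$, and (C1) is then their condition
$\E|\epsilon|^k\le M_k$. The conditional form follows the journal version \citep{FLW17} and allows
heteroscedasticity.

The Huber loss $\ell_\alpha(z)$ equals $z^2$ for $|z|\le1/\alpha$ and $2|z|/\alpha-1/\alpha^2$
otherwise. Its derivative is $2\psi_\alpha$, where
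$\psi_\alpha(z)=\operatorname{sgn}(z)\min(|z|,1/\alpha)$. The RA-Lasso estimator $\bh$ is any
minimizer of
\[
\cL_n(\bbeta)+\lambda_n\one{\bbeta},\qquad
\cL_n(\bbeta)=\frac1n\sum_{i=1}^n\ell_\alpha(y_i-\bx_i^T\bbeta),
\]
where $\lambda_n=\kappa_\lambda h$, $h=\sqrt{(\log p)/n}$ and $\kappa_\lambda>0$ is a constant.
Let $\ba$ minimize $\E\ell_\alpha(y-\bx^T\bbeta)$, which is convex and, by (C2), coercive. The
sparsity assumption is that of \citet{FLW14}: for some $q\in[0,1]$ and $r>0$,
\begin{equation}\label{eq:sparse}
\sum_{j=1}^p|\beta^*_{\alpha,j}|^q\le R_q\qquad\text{for all }\alpha\in(0,r].
\end{equation}
For $q=0$ the sum counts the nonzero coordinates.

We use the following constants, which have not been optimized:
\[
\sigma^2=M_k^{2/k}+4\kappa_0^2,\qquad v=80\kappa_0^2\sigma^2,\qquad
c_0=\frac{\kappa_\lambda^2}{32v}-1,\qquad
a^2=\frac{\kappa_l}{10\kappa_0^4},\qquad \gamma=\frac{\kappa_la^2}{10}.
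\]
Fix a constant $\alpha_0\in(0,r]$ so small that $2\alpha_0<a$, $4\sigma^2\alpha_0^2\le\gamma$ and
$5\kappa_0M_k\alpha_0^{k-1}\le\kappa_l$.

The error splits into the approximation error $\ba-\bs$ and the estimation error $\bh-\ba$. One
curvature bound serves for both. It separates the size $s$ of a perturbation from its direction
$\bu$.

\begin{lem}\label{lem:sine}
Let $\alpha\le\alpha_0$, let $e$ be a random variable with $\E e^2\le\sigma^2$, and put
$w=I\{|e|\le1/(2\alpha)\}$. If $\two{\bu}=a$, $s\ge0$ and $0<b\le1/(2\alpha)$, then
\[
\ell_\alpha(e-s\bx^T\bu)-\ell_\alpha(e)+2\psi_\alpha(e)\,s\bx^T\bu
\ \ge\ s\min(s,b)\,w\sin^2(\bx^T\bu),
\]
and $\E\{w\sin^2(\bx^T\bu)\}\ge4\gamma$.
\end{lem}

Taking expectations in this inequality bounds the approximation error.

\begin{thm}\label{thm:approx}
For $\alpha\le\alpha_0$, we have $\two{\ba-\bs}\le5\kappa_0M_k\alpha^{k-1}/\kappa_l\le1$.
\end{thm}

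For the estimation error we take sample averages instead. From now on let $e=y-\bx^T\ba$, and let
$(e_i,w_i)$ be the sample copies of $(e,w)$. The linear term is handled by the usual Chernoff bound.

\begin{lem}\label{lem:grad}
If $\kappa_0\lambda_n/(4v)\le\alpha\le\alpha_0$, then $\|\nabla\cL_n(\ba)\|_\infty\le\lambda_n/2$
with probability at least $1-2p^{-c_0}$.
\end{lem}

The curvature term is handled by rounding. Write
\[
G_n(\bu)=\frac1n\sum_{i=1}^nw_i\sin^2(\bx_i^T\bu),\qquad G(\bu)=\E G_n(\bu),\qquad K=1+9\kappa_0^2.
\]

\begin{lem}\label{lem:round}
With probability at least $1-10\exp(-\gamma n)$,
\[
G_n(\bu)\ge\tfrac12G(\bu)-\gamma-Kh\one{\bu}\qquad\text{for all }\bu\in\mathbb{R}^p.
\]
\end{lem}

The three lemmas give the estimation error. Put $d=\min\{1,a\kappa_\lambda/(2K)\}$, which is a
constant, and
\[
\delta_n=\sqrt{R_q}\,(20\lambda_n/\kappa_l)^{1-q/2}\asymp\sqrt{R_q}\,[(\log p)/n]^{1/2-q/4}.
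\]

\begin{thm}\label{thm:est}
Let $\kappa_0\lambda_n/(4v)\le\alpha\le\alpha_0$. With probability at least
$1-2p^{-c_0}-10\exp(-\gamma n)$,
\[
\two{\bh-\ba}\le
\begin{cases}
\delta_n&\text{if }\delta_n<d,\\
\delta_n\max(\delta_n,\two{\ba})/d&\text{if }\delta_n\ge d.
\end{cases}
\]
\end{thm}

We can now state the main theorem.

\begin{thm}[{\citealp[Theorem 3]{FLW14}}]\label{thm:main}
Assume (C1)--(C3) and \eqref{eq:sparse}. Suppose that $\two{\bs}$ and $R_q[(\log p)/n]^{1-q/2}$ are
bounded by constants, and that $n$ is large enough that $\kappa_0\lambda_n/(4v)\le\alpha_0$. For
each $\alpha\ge\kappa_0\lambda_n/(4v)$, with probability at least $1-2p^{-c_0}-10\exp(-\gamma n)$,
\[
\two{\bh-\bs}=O(\alpha^{k-1})+O\big(\sqrt{R_q}\,[(\log p)/n]^{1/2-q/4}\big).
\]
The implied constants do not depend on $n$, $p$, $\alpha$ or $R_q$.
\end{thm}

Three comments relate this to the existing results.
\begin{enumerate}
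\item The hypotheses follow from those of \citet{FLW14}. A bounded $\two{\bs}$ and
$(\log p)/n\to0$ are standing assumptions there. Their condition (2.7) bounds
$R_q[(\log p)/n]^{1-q}$, and hence also $R_q[(\log p)/n]^{1-q/2}$. Their requirement
$\alpha\ge L\lambda_n/(4v)$ and their formula for $c_0$ are kept, with $L=\kappa_0$ and an explicit
$v$. When $\alpha\le\alpha_0$ and $\delta_n<d$, Theorems~\ref{thm:approx} and~\ref{thm:est} need no
bound on $\two{\bs}$.

\item Lemma~\ref{lem:round} replaces concentration, symmetrization, contraction and peeling. One
use of H\"older's inequality replaces the thresholded support, the cone and the general theorem of
\citet{NRWY12}. The localization step of the later proofs is not needed either. Some of those works
go further in directions not pursued here, such as sub-exponential covariates \citep{PSZ21,Sas23}.

\item If $\epsilon$ is independent of $\bx$, then
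$\E\{\psi_\alpha(\epsilon)\bx\}=\E\psi_\alpha(\epsilon)\E\bx=\mathbf 0$, as noted in
\citet[Remark 2.2]{PSZ21}. Thus $\bs$ itself minimizes the population loss, and the bias
calculation in Theorem~\ref{thm:approx} matters only for errors that depend on $\bx$.
\end{enumerate}

\section{Proofs}\label{sec:proofs}

By (C3), each variable $\xi=\bx^T\bnu/(\kappa_0\two{\bnu})$ satisfies
\begin{equation}\label{eq:mom}
\E\xi=0,\qquad \E\xi^2\le1,\qquad \E\exp(\xi^2/4)\le\sqrt2,\qquad \E\xi^4\le15.
\end{equation}
The first two follow by expanding (C3) at zero. For the third, take an independent $g\sim N(0,1)$
and write $\E\exp(\xi^2/4)=\E\exp(g\xi/\sqrt2)\le\E\exp(g^2/4)=\sqrt2$. The fourth then follows from
$\exp(\xi^2/4)\ge1+\xi^4/32$.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:sine}}]
The function $f(z)=\ell_\alpha(e-z)-\ell_\alpha(e)+2\psi_\alpha(e)z$ is convex and nonnegative. If
$w=1$, it equals $z^2$ on $[-b,b]$, so $f(z)\ge\min(z^2,b|z|)$ for all $z$. The first claim follows
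because $\sin^2t\le\min(t^2,|t|)$. For the second, $\sin^2t\ge t^2-t^4/3$, \eqref{eq:mom} and
Markov's inequality give
\[
\E\{w\sin^2(\bx^T\bu)\}\ge\E\sin^2(\bx^T\bu)-P(w=0)
\ge\kappa_la^2-5\kappa_0^4a^4-4\sigma^2\alpha^2\ge5\gamma-\gamma.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:approx}}]
Write $\bD=\ba-\bs=s\bu$ with $\two{\bu}=a$, and let $t=\two{\bD}=sa$. Apply Lemma~\ref{lem:sine}
with $\epsilon$ in place of $e$ and $b=1/(2\alpha)$, and take expectations. Since $\ba$ minimizes
the population loss and $\E(\epsilon\mid\bx)=0$,
\[
\frac{2\kappa_l}{5}\,t\min\Big(t,\frac a{2\alpha}\Big)
\le2\E\big[\{\psi_\alpha(\epsilon)-\epsilon\}\bx^T\bD\big]
\le2\alpha^{k-1}\E\big(|\epsilon|^k|\bx^T\bD|\big)\le2\alpha^{k-1}M_k\kappa_0t.
\]
The last step conditions on $\bx$ and uses the Cauchy--Schwarz inequality. Hence
$\min\{t,a/(2\alpha)\}\le5\kappa_0M_k\alpha^{k-1}/\kappa_l\le1$. As $a/(2\alpha)>1$, the minimum is
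$t$.
\end{proof}

For $\alpha\le\alpha_0$, the residual $e=y-\bx^T\ba$ therefore satisfies
\begin{equation}\label{eq:res}
\E\{\psi_\alpha(e)\bx\}=\mathbf 0,\qquad \E e^2\le\big[\E\{\E(e^2\mid\bx)^2\}\big]^{1/2}\le\sigma^2.
\end{equation}
The equality is the first-order condition for $\ba$. The bound follows from
$\E(e^2\mid\bx)=\E(\epsilon^2\mid\bx)+\{\bx^T(\ba-\bs)\}^2$, whose two terms have $L_2$ norms at
most $M_k^{2/k}$ and $4\kappa_0^2$.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:grad}}]
Fix $j$. Put $t=\lambda_n/(4v)$, $\xi=x_j/\kappa_0$ and $W=\pm t\psi_\alpha(e)x_j$. Then $\E W=0$,
and $|W|\le|\xi|$ because $t\kappa_0\le\alpha$. Using $\exp(W)\le1+W+W^2\exp(|W|)/2$, then
$\xi^2\le\exp(|\xi|)$, and then the Cauchy--Schwarz inequality with \eqref{eq:res} and (C3), we get
\[
\E\exp(W)\le1+\tfrac12t^2\kappa_0^2\E\{e^2\exp(2|\xi|)\}
\le1+\tfrac12t^2\kappa_0^2\sigma^2\sqrt{2\exp(8)}\le\exp(vt^2/2).
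\]
The $j$th coordinate of $\nabla\cL_n(\ba)$ is $-2n^{-1}\sum_i\psi_\alpha(e_i)x_{ij}$. By Markov's
inequality, its absolute value exceeds $\lambda_n/2$ with probability at most
$2\exp(nvt^2/2-nt\lambda_n/4)=2p^{-c_0-1}$. Now sum over $j$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:round}}]
Let $\Phi=G/2-G_n$. We bound $\Phi$ first on the lattice $h\mathbb{Z}^p$ and then everywhere.

(a) Since $\exp(-t)\le1-t/2$ on $[0,1]$, each fixed $\bz$ satisfies $\E\exp\{n\Phi(\bz)\}\le1$. By
Markov's inequality and $nh^2=\log p$,
\[
\sum_{\bz\in h\mathbb{Z}^p}P\{\Phi(\bz)>\gamma+h\one{\bz}\}
\le\exp(-\gamma n)\Big(\sum_{m\in\mathbb{Z}}p^{-|m|}\Big)^p
=\exp(-\gamma n)\Big(\frac{p+1}{p-1}\Big)^p\le9\exp(-\gamma n).
\]
Likewise, \eqref{eq:mom} gives
$P(\max_j\sum_ix_{ij}^2>8\kappa_0^2n)\le p\,2^{n/2}\exp(-2n)\le\exp(-n/2)$. Also $\gamma<1/2$,
because $\kappa_l\le\kappa_0^2$. So with probability at least $1-10\exp(-\gamma n)$,
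\begin{equation}\label{eq:event}
\Phi(\bz)\le\gamma+h\one{\bz}\ \text{ for all }\bz\in h\mathbb{Z}^p,
\qquad \max_j\frac1n\sum_{i=1}^nx_{ij}^2\le8\kappa_0^2.
\end{equation}

(b) Fix a sample satisfying \eqref{eq:event} and any $\bu\in\mathbb{R}^p$. Independently for each
$j$, round $u_j$ to a random endpoint $Z_j$ of the interval $[mh,(m+1)h)$, $m\in\mathbb Z$, that
contains it, in such a way that $\E_ZZ_j=u_j$. The endpoints do not have opposite signs, so
\[
\E_Z|Z_j|=|u_j|,\qquad \var_Z(Z_j)=(u_j-mh)\{(m+1)h-u_j\}\le h|u_j|.
\]
The second derivative of $\sin^2$ lies in $[-2,2]$. Hence Taylor's formula gives, for every vector
$\bx$,
\[
\big|\E_Z\sin^2(\bx^T\bZ)-\sin^2(\bx^T\bu)\big|\le\var_Z(\bx^T\bZ)\le h\sum_{j=1}^px_j^2|u_j|.
\]
Multiply by $w\le1$, and average over the population and over the sample. By \eqref{eq:event},
\[
\Phi(\bu)\le\E_Z\Phi(\bZ)+(\tfrac12\kappa_0^2+8\kappa_0^2)h\one{\bu}\le\gamma+Kh\one{\bu}.\qedhere
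\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:est}}]
Work on the events of Lemmas~\ref{lem:grad} and~\ref{lem:round}. Take any $\bD\in\mathbb{R}^p$, and
write $\bD=s\bu$ with $\two{\bu}=a$ and $t=\two{\bD}=sa$. Let $b=d/a$, so that $b\le1/(2\alpha)$ and
$Kbh\le\lambda_n/2$. By \eqref{eq:res}, Lemma~\ref{lem:sine} applies. It gives $G(\bu)\ge4\gamma$,
so $G_n(\bu)\ge\gamma-Kh\one{\bu}$. Averaging its first inequality over the sample yields
\begin{equation}\label{eq:master}
\begin{split}
\cL_n(\ba+\bD)-\cL_n(\ba)&\ge-\frac{\lambda_n}2\one{\bD}+s\min(s,b)\,(\gamma-Kh\one{\bu})\\
&\ge\frac{\kappa_l}{10}\,t\min(t,d)-\lambda_n\one{\bD}.
\end{split}
\end{equation}
Put $m_j=\min(|\Delta_j|,|\beta^*_{\alpha,j}|)$ and $\theta=(2-2q)/(2-q)\in[0,1]$. By the triangle
inequality, H\"older's inequality and \eqref{eq:sparse},
\begin{equation}\label{eq:holder}
\begin{split}
\lambda_n\big(\one{\bD}+\one{\ba}-\one{\ba+\bD}\big)\le2\lambda_n\sum_jm_j
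&\le2\lambda_n\Big(\sum_jm_j^q\Big)^{\frac1{2-q}}\Big(\sum_jm_j^2\Big)^{\frac{1-q}{2-q}}\\
&\le\frac{\kappa_l}{10}\,\delta_n^{2-\theta}\min(t,\two{\ba})^\theta.
\end{split}
\end{equation}
Now take $\bD=\bh-\ba$. By the definition of $\bh$, the left side of \eqref{eq:master} is at most
$\lambda_n(\one{\ba}-\one{\bh})$. The two displays combine to give
\[
t\min(t,d)\le\delta_n^{2-\theta}\min(t,\two{\ba})^\theta.
\]
If $t\le d$, this implies $t\le\delta_n$. If $t>d$, it implies
$d^{2-\theta}\le t^{1-\theta}d\le\delta_n^{2-\theta}$, so that $\delta_n\ge d$, and also
$td\le\delta_n^{2-\theta}\two{\ba}^\theta\le\delta_n\max(\delta_n,\two{\ba})$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
By assumption $\delta_n=O(1)$. For $\alpha\le\alpha_0$ we have $\two{\ba}\le\two{\bs}+1=O(1)$, and
it suffices to add the bounds of Theorems~\ref{thm:approx} and~\ref{thm:est}.

For $\alpha>\alpha_0$ it is enough to show that the error is $O(\alpha)$, since $k\ge2$. Both
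$\alpha\ell_\alpha(z)$ and $\alpha_0\ell_{\alpha_0}(z)$ lie in $[2|z|-1/\alpha_0,\,2|z|]$. If
$\cL_n^0$ denotes the empirical loss with parameter $\alpha_0$, the definition of $\bh$ therefore
gives
\[
\alpha_0\{\cL^0_n(\bh)-\cL^0_n(\bo)\}\le2/\alpha_0+\alpha\lambda_n(\one{\bo}-\one{\bh}).
\]
With the stated probability, \eqref{eq:master} holds at the parameter $\alpha_0$ for all $\bD$.
Apply it and \eqref{eq:holder} to $\bD=\bh-\bo$, and use $\alpha_0<\alpha$. With $t=\two{\bD}$ we
obtain
\[
\alpha_0\,t\min(t,d)\le\frac{20}{\kappa_l\alpha_0}+\alpha\,\delta_n^{2-\theta}\two{\bo}^\theta=O(\alpha).
\]
Hence $\two{\bh-\bs}\le t+1=O(\alpha)$.
\end{proof}

\end{document}
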